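\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1.1in]{geometry}
\usepackage{hyperref}

\newtheorem{Lemma}{Lemma}
\newtheorem{Example}[Lemma]{Example}
\newtheorem{Theorem}[Lemma]{Theorem}
\newtheorem{Proposition}[Lemma]{Proposition}
\newtheorem{Corollary}[Lemma]{Corollary}
\newtheorem{Algorithm}[Lemma]{Algorithm}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Near-Optimal Link Scheduling from Bounded-Distance Information under Primary Interference}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
Consider a wireless network with single-hop demands, in which two links interfere if and only if they share a node. Ganesan showed that information up to distance $d$ suffices to decide, within a factor of $(2d+3)/(2d+2)$, whether the demands can be met. That test does not produce a schedule. It is shown here that a near-optimal schedule can also be computed from local information. There is a deterministic rule by which each link chooses its transmission times from the identifiers, topology and demands within distance $d$, such that any demands feasible in unit time are met, without collisions, in time $1+O(d^{-1/37})$. The bound holds on every network and does not depend on its size or maximum degree. The proof rounds an arbitrary point of the matching polytope to a random matching in $O(\delta^{-37})$ communication rounds, losing at most a fraction $\delta$ on each link. Message sizes and local computation are unrestricted. No distance-$d$ rule achieves a factor below $(2d+3)/(2d+2)$, even on paths, and on bipartite networks the optimal factor is shown to be $1+\Theta(1/d)$. The optimal exponent for general networks is left open.
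\end{abstract}

\bigskip
\noindent\textbf{Index terms} --- wireless ad hoc networks, distributed algorithms, link scheduling, admission control, primary interference model, matching polytope, fractional edge coloring, dependent rounding

\tableofcontents

\section{Introduction}

A network that guarantees bandwidth has two tasks. It must decide which demands to admit, and it must tell each admitted link when to transmit. An ad hoc network has no central controller, so both tasks should be carried out using nearby information only. One would like to know how much capacity this restriction costs.

Under the primary interference model, a set of links can be active together if and only if it is a matching. For this model, Ganesan \cite{Ganesan} determined the cost of locality for the first task. If every ball of radius $d$ can be scheduled in unit time, then the whole network can be scheduled in time $(2d+3)/(2d+2)$. The proof uses Edmonds' description of the matching polytope and shows only that a schedule exists. Finding the schedule is set aside in \cite{Ganesan}, and distributed scheduling is listed there as an open direction.

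The second task has difficulties that the first does not. Every node can compute a good schedule for its own ball, but the schedules of neighboring nodes need not agree. One cannot simply cut the network into small pieces, because in an expander a constant fraction of the links would be cut. Decisions made at the same time in different places must jointly respect the constraints on odd sets of nodes. Finally, a bandwidth guarantee is a promise to each link, so it is not enough to serve most of the total demand.

The present paper shows that the cost of locality nevertheless tends to zero for scheduling too. It does so at a polynomial rate in $d$, uniformly over all networks.

\subsection{Model and Problem Formulation}

A network is a finite simple graph $G=(V,L)$ whose nodes have distinct positive integer identifiers. For $U\subseteq V$, let $L[U]$ and $\partial U$ be the sets of links with both ends and with exactly one end in $U$. For a vector $x$ and a set $F$ of coordinates, write $x(F)=\sum_{e\in F}x(e)$. The \emph{load} of node $v$ is $x(\partial v)$.

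A demand vector $\tau\in\mathbb{R}_{\ge0}^L$ gives the fraction of a unit of time for which each link must be active. Let $T^*(G,\tau)$ be the minimum duration of a schedule meeting these demands. The vector $\tau$ is \emph{feasible} if $T^*(G,\tau)\le1$. Equivalently, $\tau$ lies in the matching polytope $P(G)$, the convex hull of the incidence vectors of the matchings of $G$. The subgraph induced by the nodes within distance $d$ of $v$ is denoted $G_{v,d}$.

The \emph{$d$-view} of a link $e$ is the subgraph induced by the nodes within distance $d$ of an end of $e$, with its identifiers and demands, and with $e$ marked. A \emph{distance-$d$ scheduler} assigns to each link $e$ a measurable set $T_e\subseteq[0,\infty)$ that depends only on the $d$-view of $e$. It has \emph{performance $\beta$} on a class of networks if, for every network in the class and every feasible $\tau$,
\begin{itemize}
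\item each $T_e$ is contained in $[0,\beta]$ and has measure at least $\tau(e)$, and
\item $T_e\cap T_f$ has measure zero whenever distinct links $e$ and $f$ share a node.
\end{itemize}
By rescaling time, such a scheduler serves every demand vector in $\beta^{-1}P(G)$ within unit time. Let $\beta_d$ be the infimum of the performance of distance-$d$ schedulers on the class of all networks, and let $\beta_d^{\rm bip}$ be the corresponding infimum for bipartite networks.

Distributed algorithms are described in the LOCAL model. Initially a node knows its identifier and the demands of its own links. In each synchronous round it exchanges messages with its neighbors. Message sizes and local computation are unrestricted, and each node has private random bits. Nodes do not know the size or the maximum degree of the network. All constants in the $O$-notation are absolute.

\subsection{Summary of Results}

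All results are for single-hop demands under primary interference.

\begin{enumerate}
\item \emph{Near-optimal local scheduling on every network.} For every $0<\delta<1$, there is an $O(\delta^{-37})$-round algorithm that turns any feasible $\tau$ into a random matching containing each link $e$ with probability at least $(1-\delta)\tau(e)$ (Theorem~\ref{thm:main}). Together with a simple lower bound (Proposition~\ref{prop:lower}), this gives
\[
\frac{2d+3}{2d+2}\ \le\ \beta_d\ \le\ 1+O(d^{-1/37})\qquad(d\to\infty).
\]
The exponent $37$ has not been optimized.

\item \emph{Admission control together with scheduling.} Combining this scheduler with the test of \cite{Ganesan} gives a deterministic algorithm of radius $O(\delta^{-37})$ for arbitrary demands. It serves every admitted link in full, and it rejects a link only if a small ball containing the link needs more than $1-\delta$ units of time (Corollary~\ref{cor:admit}).

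\item \emph{The optimal order for bipartite networks.} On networks with no odd cycle of length at most $c_0/\delta$, where $c_0$ is an absolute constant, $O(1/\delta)$ rounds suffice. Hence $\beta_d^{\rm bip}=1+\Theta(1/d)$ (Theorem~\ref{thm:bip}). The nodes need not know a bipartition.
\end{enumerate}

Section~\ref{sec:related} discusses earlier work. Section~\ref{sec:general} treats arbitrary networks, and Section~\ref{sec:bip} treats networks without short odd cycles. Section~\ref{sec:conclusion} lists some open problems.

\section{Related Work}\label{sec:related}

Hajek and Sasaki \cite{HS} gave a centralized polynomial-time scheduling algorithm for primary interference. The constant-time random access policies of \cite{LR,GLS} guarantee at most half of the capacity region on general networks. Sanghavi, Bui and Srikant \cite{SBS} approach the full capacity region with constant overhead per slot. Their algorithm repeatedly improves the matching used in the previous slot, so information travels arbitrarily far over time. Random clustering gives near-optimal fractional colorings of $n$-vertex graphs in $O(\delta^{-1}\log n)$ rounds \cite{BKO}. Distributed versions of the theorems of Shannon and Vizing for bounded-degree multigraphs \cite{Dhawan} also use a radius that grows with $n$. To our knowledge, it was not previously known that $\beta_d\to1$.

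Much work concerns the size or total weight of a locally computed matching; see \cite{Fischer,Harris}. In general, no constant radius gives a constant approximation to a maximum matching \cite{KMW}. On regular graphs, a number of rounds polynomial in $1/\delta$ gives a $(1-\delta)$-approximation \cite{KPSW}. These guarantees concern a sum over all links, and they allow a particular link never to be served.

Kahn and Kayll \cite{KK} showed that the hard-core distribution with prescribed marginals in $(1-\delta)P(G)$ makes distant links nearly independent. Its parameters are defined by a global optimization problem. The distribution constructed here is sampled locally from the demands themselves, and distant links are exactly independent.

Several ideas are borrowed. Rounding by mean-zero changes along alternating paths appears in \cite{GKPS}, and rounding by a random walk with small steps appears in \cite{Bansal,LM}. Shrinking odd sets goes back to Edmonds \cite{Edmonds}, and nearly tight odd sets are uncrossed in \cite{AG}. Identifiers and time sharing replace randomness in \cite{Kuhn,HHRS}. Section~\ref{sec:bip} refines the method of degree splitting along trails \cite{HKP,Fischer} (see also \cite{MNS}) and uses min-wise hashing \cite{Broder}. The main new ingredient is a locally computed random walk that stays in the matching polytope and breaks up long paths, with a separate guarantee for every link.

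\section{A Distributed Scheduler for Arbitrary Networks}\label{sec:general}

The algorithm changes the demand vector by many small random steps of mean zero. At the end, few links lie in the middle of a long path of the support. These links are dropped, and each remaining component has small diameter and is scheduled centrally. Section~\ref{sec:prelim} explains how feasibility is maintained. The algorithm is given in Section~\ref{sec:algorithm} and analyzed in Section~\ref{sec:analysis}.

\subsection{Preliminaries}\label{sec:prelim}

It is enough to construct one random matching.

\begin{Lemma}\label{lem:time}
Let $0<\delta<1$. Suppose an $r$-round algorithm outputs, for every feasible $\tau$ on a class of networks, a matching $M$ with $\Pr[e\in M]\ge(1-\delta)\tau(e)$ for every link $e$. Then some distance-$(r+1)$ scheduler has performance $1/(1-\delta)$ on that class.
\end{Lemma}

\noindent\emph{Proof:}
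For $z\in[0,1)$, give the node with identifier $i$ the binary digits of $z$ in positions $2^{i-1}(2j-1)$, $j\ge1$. For uniform $z$, these are independent fair bits. Let $M(z)$ be the output with these bits, and put $T_e=\{z/(1-\delta):e\in M(z)\}$. This set depends only on the $(r+1)$-view of $e$ and has measure at least $\tau(e)$. There are no collisions because $M(z)$ is a matching.
\qed

\medskip
For $x\in\mathbb{R}^L$, define
\[
s_x(v)=1-x(\partial v),\qquad c_x(U)=|U|-2x(L[U])=x(\partial U)+s_x(U).
\]
A set of nodes is \emph{odd} if its cardinality is odd. Edmonds' theorem \cite{Edmonds} states that $x\in P(G)$ if and only if $x\ge0$, $s_x\ge0$, and $c_x(U)\ge1$ for every odd set $U$. Preserving the loads is therefore not enough to preserve feasibility.

\begin{Example}\upshape
Join two disjoint triangles by a perfect matching, and give every link demand $1/3$. This vector is feasible. The vector with value $1/2$ on the triangles and $0$ elsewhere has the same loads, but it needs $3/2$ units of time. \qed
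\end{Example}

Fix a large integer $q$, and put $\eps=1/q$ and $\gamma=\eps^2/4$. Call $x$ \emph{loose} if $x\in P(G)$ and $s_x(v)\ge\eps$ for every node $v$. An odd set $U$ is \emph{critical} if $c_x(U)\le1+\gamma$, and \emph{dense} if $c_x(U)\le1+\gamma|U|$. Critical sets are dense. The spare capacity at the nodes forces these sets to be small and limits how they overlap.

\begin{Lemma}\label{lem:dense}
Let $x$ be loose, and let $U$ and $W$ be dense.
\begin{enumerate}
\item[(a)] $|U|\le q$, $c_x(U)\le1+\eps/4$, and $U$ induces a connected subgraph of the support of $x$.
\item[(b)] If $U\cap W\ne\emptyset$, then $U\cup W$ is odd and $c_x(U\cup W)\le c_x(U)+c_x(W)-1$.
\end{enumerate}
\end{Lemma}

\noindent\emph{Proof:}
(a) From $\eps|U|\le c_x(U)\le1+\gamma|U|$ one gets $|U|\le4q^2/(4q-1)<q+1$. Thus $|U|\le q$ and $c_x(U)\le1+\gamma q=1+\eps/4$. If $U$ were disconnected, it would split into an odd set $U_1$ and a nonempty even set $U_2$ with no positive link between them. Then $c_x(U)=c_x(U_1)+c_x(U_2)\ge1+2\eps$, a contradiction.

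(b) Counting the contribution of each link and node gives
\begin{align*}
c_x(U)+c_x(W)&\ge c_x(U\setminus W)+c_x(W\setminus U)+2s_x(U\cap W),\\
c_x(U)+c_x(W)&\ge c_x(U\cup W)+c_x(U\cap W).
\end{align*}
If $U\cap W$ were even, both differences would be odd, and the right side of the first inequality would be at least $2+4\eps$. This contradicts (a). Hence $U\cap W$ and $U\cup W$ are odd, and the second inequality gives the assertion.
\qed

\medskip
The algorithm maintains a loose vector $x$ and a partition of $V$ into \emph{clusters}. The partition is \emph{valid} if every cluster $S$ is odd and
\begin{equation}\label{eq:valid}
c_x(S)\le1+\gamma(|S|-1).
\end{equation}
The partition into singletons is valid, and the clusters of a valid partition are dense. To \emph{merge} a partition is to replace it by its finest coarsening in which every critical set lies inside a single cluster.

\begin{Lemma}\label{lem:merge}
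If $x$ is loose, then merging a valid partition gives a valid partition and takes $O(q)$ rounds.
\end{Lemma}

\noindent\emph{Proof:}
Suppose a critical set $U$ meets exactly the clusters $S_1,\dots,S_j$, where $j\ge2$. Put $U_i=U\cup S_1\cup\dots\cup S_i$. Induction on $i$, using Lemma~\ref{lem:dense}(b), shows that $U_i$ is odd and
\[
c_x(U_i)\le1+\gamma+\gamma\sum_{r\le i}(|S_r|-1)\le1+\gamma|U_i|.
\]
The second inequality says that $U_i$ is dense, so the induction can continue. Since $j\ge2$, the first inequality shows that $U_j=S_1\cup\dots\cup S_j$ satisfies (\ref{eq:valid}). Replacing these clusters by their union thus preserves validity. Repeating this operation, in any order, produces the merged partition.

The new cluster of a node $v$ is obtained from $\{v\}$ by repeatedly adding an old cluster or a critical set that meets the current set. Old clusters, new clusters and critical sets are all connected and have at most $q$ nodes. The new cluster is therefore determined within distance $2q$ of $v$.
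\qed

\medskip
The next lemma shows that load can be moved between the nodes of a cluster without violating any constraint inside it. A cluster can thus be treated as a single node.

\begin{Lemma}\label{lem:response}
Let $x$ be loose and let $S$ be dense. There are vectors $w^v\in P(G[S])$, for $v\in S$, with the following properties.
\begin{enumerate}
\item[(a)] The vector $w^v$ has load $0$ at $v$ and load $1$ at every other node of $S$. It vanishes wherever $x$ does.
\item[(b)] If $\sum_{v\in S}b_v=0$ and $|b_v|\le\eps/2$ for all $v$, then $x|_{L[S]}+\sum_{v\in S}b_vw^v\in P(G[S])$.
\end{enumerate}
\end{Lemma}

\noindent\emph{Proof:}
Write $x|_{L[S]}$ as the mean of a random matching of $G[S]$. The number of unmatched nodes is odd and has mean $c_x(S)\le1+\eps/4$. It therefore exceeds $1$ with probability at most $\eps/8$. Each node $v$ is unmatched with probability at least $s_x(v)\ge\eps$. Hence the event that $v$ is the only unmatched node has probability $\pi_v\ge\eps/2$.

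Let $w^v$ be the mean of the matching conditional on this event. Then (a) holds. Changing the probabilities of these disjoint events from $\pi_v$ to $\pi_v+b_v$ gives another probability distribution on matchings, which proves (b).
\qed

\subsection{A Distance-$d$ Distributed Algorithm}\label{sec:algorithm}

The parameters are
\[
\theta=\eps^3,\quad \zeta=\eps^4,\quad \rho=\eps^7/12,\quad \eta=\eps^8,\quad
D=q^4,\quad \ell=q^5,\quad m=q^{14},\quad N=q^{22}.
\]
They are chosen so that
\begin{equation}\label{eq:parameters}
\zeta=\eps\theta=1/D,\qquad 3D\rho=\gamma\eps,\qquad m=D\ell^2,\qquad N\eta^2=q\ell.
\end{equation}

A \emph{state} is a loose vector $x$ together with a valid partition, such that every critical set lies inside a cluster and every link between two clusters has value $0$ or at least $\zeta$. The links of positive value between clusters are called \emph{outer} links. They form a loopless multigraph $K$ whose vertices are the clusters. An outer link is \emph{long} if it is the middle edge of a path with $2\ell-1$ edges in $K$.

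For each cluster $S$, one has $x(\partial S)=c_x(S)-s_x(S)<1$. Thus $K$ has maximum degree at most $D$. Let $B$ be the vertex-edge incidence matrix of $K$, with entries $0$ and $1$, and put
\[
A=\frac{B^{\mathsf T}B}{2D}.
\]
The Cauchy--Schwarz inequality gives $\|Bf\|^2\le2D\|f\|^2$ for every $f$, so the eigenvalues of $A$ lie in $[0,1]$.

\begin{Algorithm}\label{alg:main}\upshape
The input is a feasible demand vector $\tau$.

\medskip\noindent\emph{Initialization.}
Start from $a=(1-3\eps)\tau$. Independently for each link with $a(e)<\theta$, replace its value by $\theta$ with probability $a(e)/\theta$, and by $0$ otherwise. Then set to zero all links at nodes whose load exceeds $1-2\eps$. Call the result $x_0$. Set $x=x_0$ and merge the partition into singletons.

\medskip\noindent\emph{Iteration.}
Repeat the following steps $N$ times.
\begin{enumerate}
\item Draw vectors $g_0,\dots,g_{m-1}$ of independent uniform signs on the outer links, and compute
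\[
h=\frac{\eta}{\sqrt m}\sum_{j=0}^{m-1}(I-A)^jg_j.
\]
Put $\bar h(e)=h(e)$ if $|h(e)|\le\rho$. Put $\bar h(e)=0$ on all other links.

\item In each cluster $S$, choose the vectors $w^v$ of Lemma~\ref{lem:response} by a fixed rule, and put
\[
b_v=\bar h(\partial v)-\frac{\bar h(\partial S)}{|S|}\qquad(v\in S).
\]
Extend each $w^v$ by zero, and let $\xi=\bar h+\sum_{v\in V}b_vw^v$. Replace $x$ by $y=x+\xi$.

\item A cluster \emph{fails} if it contains a node $v$ with $y(\partial v)>1-\eps$. Set to zero all links at the nodes of each failed cluster, and split that cluster into singletons.

\item Set to zero each link between clusters whose value is less than $\zeta$. Merge the partition.
\end{enumerate}

\noindent\emph{Termination.}
Set the long links to zero, and call the result $x^*$. In each component of the support of $x^*$, the node with the least identifier samples a matching whose mean is the restriction of $x^*$. Output the union $M$ of these matchings.
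\end{Algorithm}

\textbf{Intuition:} The powers of $I-A$ damp the part of the noise that changes the total load of a cluster. They do little to changes that alternate in sign along a long path. As a result, a long link gains variance of order at least $\eta^2/\ell$ in each iteration, while a load gains only $O(\eta^2/\ell^2)$. The value of a link cannot gain variance indefinitely, because it is a bounded martingale. So a link stops being long well before the loads have moved appreciably.

\subsection{Performance Analysis}\label{sec:analysis}

\begin{Theorem}\label{thm:main}
For every $0<\delta<1$, there is a randomized LOCAL algorithm with the following property. Given any network $G$ and any $\tau\in P(G)$, it runs for $O(\delta^{-37})$ rounds and outputs a matching $M$ such that
\[
\Pr[e\in M]\ge(1-\delta)\tau(e)\qquad\text{for every link }e.
\]
Consequently, $\beta_d\le1+O(d^{-1/37})$ as $d\to\infty$.
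\end{Theorem}

The proof uses four lemmas. Throughout, $q$ exceeds a sufficiently large absolute constant $q_0$.

\begin{Lemma}\label{lem:init}
The initialization produces a state. Every load of $x_0$ is at most $1-2\eps$, every positive entry is at least $\theta$, and $\E\,x_0(e)\ge(1-11\eps)\tau(e)$ for every link $e$.
\end{Lemma}

\noindent\emph{Proof:}
The bounds on the loads and entries hold by construction. Let $U$ be odd. If $|U|\ge q$, then $c_{x_0}(U)\ge\eps|U|\ge1$. If $|U|<q$, then, because $G$ is simple,
\[
x_0(L[U])\le(1-3\eps)\frac{|U|-1}{2}+\theta\binom{|U|}{2}\le\frac{|U|-1}{2}.
\]
Thus $x_0$ is loose. Since $\theta\ge\zeta$, Lemma~\ref{lem:merge} gives a state.

Condition on the rounded value of $e$, which is at most $a(e)+\theta$. The sum of the other rounded values at an end of $e$ has variance at most $\theta$. For the load at that end to exceed $1-2\eps$, this sum must exceed its mean by $\eps-\theta\ge\eps/2$. By Chebyshev's inequality, this has probability at most $4\theta/\eps^2=4\eps$. Hence $\E\,x_0(e)\ge(1-8\eps)a(e)\ge(1-11\eps)\tau(e)$.
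\qed

\begin{Lemma}\label{lem:step}
Each iteration takes a state to a state. Moreover:
\begin{enumerate}
\item[(a)] Conditional on the past, $\xi$ has mean zero. Also, $0\le y\le1$, and $\xi$ vanishes wherever $x$ does.
\item[(b)] If $v$ lies in the cluster $S$, then $\xi(\partial v)=\bar h(\partial S)/|S|$.
\item[(c)] A link that is long after the iteration was long before it.
\end{enumerate}
\end{Lemma}

\noindent\emph{Proof:}
Reversing all the signs reverses $\xi$, so $\xi$ has mean zero. By Lemma~\ref{lem:response}(a), it vanishes wherever $x$ does. In each cluster $S$,
\[
\sum_{v\in S}b_v=0,\qquad \sum_{v\in S}|b_v|\le2D\rho\le\eps/2.
\]
By Lemma~\ref{lem:response}(b), the restriction of $y$ to $L[S]$ lies in $P(G[S])$. On outer links, $y\ge\zeta-\rho\ge0$. At every node $v$,
\begin{equation}\label{eq:small}
\sum_{e\in\partial v}|\xi(e)|\le D\rho+2D\rho=\gamma\eps,
\end{equation}
and so $y\le1$. This proves (a). The load of $\sum_{u\in S}b_uw^u$ at $v\in S$ is $\sum_{u\in S\setminus\{v\}}b_u=-b_v$, which proves (b). Summing these loads over $S$ also gives $y(L[S])=x(L[S])$.

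Let $x'$ be the vector at the end of the iteration. Then $0\le x'\le y$, and every load of $x'$ is at most $1-\eps$. To see that $x'$ is loose, consider an odd set $U$. There are three cases.
\begin{itemize}
\item If $|U|\ge q$, then $c_{x'}(U)\ge\eps|U|\ge1$.
\item If $U$ is critical for $x$, then it lies in a cluster, so $c_{x'}(U)\ge c_y(U)\ge1$.
\item Otherwise, (\ref{eq:small}) gives $c_{x'}(U)\ge c_y(U)\ge c_x(U)-|U|\gamma\eps\ge1$.
\end{itemize}
A cluster $S$ that does not fail has $c_{x'}(S)=c_x(S)$. The partition is therefore valid before it is merged, and Lemma~\ref{lem:merge} shows that the iteration ends in a state.

The nodes of failed clusters are isolated in the support of $x'$, and every new cluster is connected in that support. Hence, apart from isolated vertices, the new multigraph is obtained from $K$ by deleting edges and contracting disjoint connected subgraphs. Any path in it lifts to a path in $K$ that contains the same edges in the same order. This proves (c).
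\qed

\begin{Lemma}\label{lem:noise}
Conditional on the past, the following hold in each iteration.
\begin{enumerate}
\item[(a)] $\E\,h(\partial S)^2\le2\eta^2/\ell^2$ for every cluster $S$.
\item[(b)] $\Pr[\bar h(e)\ne h(e)]\le2\exp(-q^2/288)$ for every outer link $e$.
\item[(c)] $\E\,\xi(e)^2\ge\eta^2/(4\ell)$ for every long link $e$.
\end{enumerate}
\end{Lemma}

\noindent\emph{Proof:}
The covariance matrix of $h$ is $\eta^2C$, where
\[
C=\kappa(A),\qquad \kappa(\lambda)=\frac1m\sum_{j=0}^{m-1}(1-\lambda)^{2j}.
\]
For $0\le\lambda\le1$,
\begin{equation}\label{eq:kappa}
\frac{1}{1+2m\lambda}\le\kappa(\lambda)\le1,\qquad \lambda\kappa(\lambda)\le\frac1m.
\end{equation}
Indeed, $\kappa(\lambda)\le\kappa(0)=1$. For $\lambda>0$, put $t=1-(1-\lambda)^2$, so that $\lambda\le t\le2\lambda$ and $\kappa(\lambda)=(1-(1-t)^m)/(mt)$. The other two bounds follow from $0\le(1-t)^m\le1/(1+mt)$.

(a) Since $h(\partial S)=(Bh)_S$, its variance is at most
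\[
\eta^2\|BCB^{\mathsf T}\|=2D\eta^2\|AC\|\le2D\eta^2/m=2\eta^2/\ell^2.
\]

(b) The variable $h(e)$ is a linear combination of independent signs and has variance at most $\eta^2$. Apply Hoeffding's inequality with $\rho/\eta=q/12$.

(c) Let $e_{1-\ell},\dots,e_{\ell-1}$ be the edges of a path in $K$, in order, with $e_0=e$. Define
\[
f(e_i)=(-1)^i\bigl(1-|i|/\ell\bigr),
\]
and let $f$ vanish on the other edges. Then $\|f\|^2\le\ell$. The vector $Bf$ has $2\ell$ nonzero entries, each of absolute value $1/\ell$. Thus the matrix $Q=I+2mA=I+\ell^2B^{\mathsf T}B$ satisfies $f^{\mathsf T}Qf\le3\ell$.

By (\ref{eq:kappa}), $C-Q^{-1}$ is positive semidefinite. The Cauchy--Schwarz inequality now gives
\[
1=f(e)^2\le(Q^{-1})_{ee}\,f^{\mathsf T}Qf\le3\ell\,C_{ee}.
\]
Hence $\E\,h(e)^2\ge\eta^2/(3\ell)$. Since $h(e)$ is a linear combination of independent signs, $\E\,h(e)^4\le3\eta^4$. By (b) and Cauchy--Schwarz, replacing $h(e)$ by $\bar h(e)=\xi(e)$ reduces the second moment by at most $\sqrt6\,\eta^2\exp(-q^2/576)$. For large $q$, this is at most $\eta^2/(12\ell)$.
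\qed

\begin{Lemma}\label{lem:fail}
Condition on $x_0$. For every link $e$, the probability that a cluster containing an end of $e$ ever fails is at most $\eps\theta$.
\end{Lemma}

\noindent\emph{Proof:}
Fix a node $v$. In iteration $t$, let $z_t=h(\partial S)/|S|$, where $S$ is the current cluster of $v$. Conditional on the past, $z_t$ is a linear combination of independent signs with variance at most $2\eta^2/\ell^2$. So the conditional expectation of $\exp(\lambda z_t)$ is at most $\exp(\lambda^2\eta^2/\ell^2)$ for every real $\lambda$. Iterating this bound and applying Markov's inequality gives, for $t\le N$,
\[
\Pr[z_1+\dots+z_t>\eps]\le\exp\Bigl(-\frac{\eps^2\ell^2}{4N\eta^2}\Bigr)=\exp(-q^2/4).
\]
Call $v$ \emph{bad} if one of these partial sums exceeds $\eps$, or if in some iteration $\bar h$ differs from $h$ on an outer link of the cluster of $v$. By Lemma~\ref{lem:noise}(b), this has probability at most $3ND\exp(-q^2/288)$.

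Steps 3 and 4 only decrease loads. By Lemmas~\ref{lem:init} and~\ref{lem:step}(b), the load of a node that is not bad never exceeds $(1-2\eps)+\eps$. Every failed cluster therefore contains a bad node.

The support never grows, so each cluster is a connected set of at most $q$ nodes in the support of $x_0$. That support has maximum degree at most $1/\theta=q^3$. Hence all nodes that can share a cluster with an end of $e$ lie in a set of at most $2q^{3q}$ nodes determined by $x_0$. The required probability is at most $6NDq^{3q}\exp(-q^2/288)$, which is less than $\eps\theta$ for large $q$.
\qed

\medskip
\noindent\emph{Proof of Theorem~\ref{thm:main}:}
Fix a link $e$, and condition on $x_0$ with $x_0(e)>0$. Then $x_0(e)\ge\theta$. Let $\xi_t$ be the vector $\xi$ of iteration $t$, and put
\[
Y_t=x_0(e)+\xi_1(e)+\dots+\xi_t(e).
\]
By Lemma~\ref{lem:step}(a), this is a martingale. It equals the value $y(e)$ of iteration $t$, up to and including the iteration in which Step 3 or Step 4 first sets $e$ to zero, and it is constant afterwards. In particular, $0\le Y_t\le1$. Therefore
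\[
\sum_{t=1}^N\E\,\xi_t(e)^2\le\E\,Y_N^2\le\E\,Y_N=x_0(e).
\]
Let $p$ be the probability that $e$ is long after the last iteration. By Lemma~\ref{lem:step}(c), $e$ is long at the start of each iteration with probability at least $p$. Lemma~\ref{lem:noise}(c) gives $Np\eta^2/(4\ell)\le x_0(e)$. By (\ref{eq:parameters}),
\[
p\le4\eps\,x_0(e).
\]

There are three ways in which $x^*(e)$ can differ from $Y_N$. The link can be set to zero in Step 4, which loses less than $\zeta$. It can be set to zero by a failure, or because it is long at the end, and each of these loses at most $1$. By Lemma~\ref{lem:fail},
\[
\E[x^*(e)\mid x_0]\ge x_0(e)-\zeta-\eps\theta-4\eps\,x_0(e)\ge(1-6\eps)x_0(e).
\]
The vector $x^*$ lies in $P(G)$, so the matchings in the termination step exist. By Lemma~\ref{lem:init},
\[
\Pr[e\in M]=\E\,x^*(e)\ge(1-17\eps)\tau(e).
\]

It remains to count rounds. Clusters are connected and have at most $q$ nodes, so one multiplication by $I-A$ takes $O(q)$ rounds. Step 1 takes $O(mq)$ rounds, and the other steps take $O(q)$. After the long links are removed, $K$ has no path with $2\ell-1$ edges, because the middle edge of such a path would have been long. Each component of the support of $x^*$ therefore has diameter at most $2\ell q$. The total number of rounds is $O(Nmq+\ell q)=O(q^{37})$.

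Taking $q=\max\{q_0+1,\lceil17/\delta\rceil\}$ proves the first assertion. The second follows from Lemma~\ref{lem:time}.
\qed

\medskip
The factor that governs admission control in \cite{Ganesan} is a lower bound for scheduling. For scheduling, the bound holds even if the network is promised to be a path.

\begin{Proposition}\label{prop:lower}
For every $d\ge1$, a distance-$d$ scheduler has performance at least $(2d+3)/(2d+2)$ on the class of paths.
\end{Proposition}

\noindent\emph{Proof:}
Suppose the performance on paths is $\beta$. Run the scheduler on the cycle $C_{2d+3}$ with all demands equal to $1/2$. For any node $v$, deleting the link opposite $v$ leaves a path with feasible demands, and it does not change the $d$-views of the two links at $v$. These links thus receive subsets of $[0,\beta]$ of measure at least $1/2$, with null intersection. So the output is a schedule for the cycle. At almost every time, at most $d+1$ links are active, whence $(d+1)\beta\ge(2d+3)/2$.
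\qed

\subsection{Admission Control with Scheduling}

The scheduler assumes feasible demands. This assumption can be enforced locally by the theorem of \cite{Ganesan}, which states that, for every $r\ge1$,
\begin{equation}\label{eq:ganesan}
T^*(G,\tau)\le\frac{2r+3}{2r+2}\,\max_{v\in V}T^*(G_{v,r},\tau).
\end{equation}

\begin{Corollary}\label{cor:admit}
Let $0<\delta<1$ and $r=\lceil1/\delta\rceil$. There is a deterministic algorithm of radius $O(\delta^{-37})$ which, given any network and any demand vector, admits a set of links and meets their demands within unit time without collisions. A link is rejected only if it lies in a ball $G_{v,r}$ with $T^*(G_{v,r},\tau)>1-\delta$.
\end{Corollary}

\noindent\emph{Proof:}
Reject all links in such balls, and let $\tau'$ be the remaining demand. Put $\beta=1+\delta/2$. By (\ref{eq:ganesan}), $T^*(G,\beta\tau')\le(1+\delta/2)^2(1-\delta)\le1$. Apply a scheduler of performance $\beta$ from Theorem~\ref{thm:main} to $\beta\tau'$, and divide all times by $\beta$.
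\qed

\medskip
In particular, when one demand changes, every link beyond distance $O(\delta^{-37})$ keeps its admission decision and its exact transmission times.

\section{Networks Without Short Odd Cycles}\label{sec:bip}

In the absence of short odd cycles, the order of the lower bound can be attained. The demands are represented by a multigraph, whose maximum degree is halved until it equals $1$. There are $O(\log(1/\delta))$ halvings. To avoid logarithmic factors, both the loss and the radius of a halving must decrease geometrically as the degree doubles. This is achieved by breaking many trails at the same nodes, where their errors largely cancel.

\subsection{Preliminaries}

In this section, $D$, $\ell$ and $q$ are new parameters.

\begin{Lemma}\label{lem:half}
Let $D\ge2$ be even, let $\ell\ge4$ be an integer, and let $0<p\le1$. Let $H$ be a loopless multigraph with maximum degree at most $D$ and no odd cycle of length at most $4\ell$. In $O(\ell)$ rounds one can sample a subgraph of maximum degree at most $D/2$ that contains each edge with probability at least
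\[
\frac12\Bigl(1-\frac{8p}{\sqrt D}-\frac{32}{\ell}\exp(-p\ell/2)\Bigr).
\]
\end{Lemma}

\noindent\emph{Proof:}
At each node, pair the incident edges by a fixed rule, leaving at most one unpaired. Call these pairs \emph{joints}. Mark each node independently with probability $p$, and remove the joints at marked nodes. The remaining joints divide the edges into open and closed trails. A trail is \emph{short} if its joints lie at fewer than $\ell$ distinct nodes, and \emph{long} otherwise. An odd closed trail contains an odd cycle, so its joints lie at more than $4\ell$ nodes.

A short trail is open or has even length. Choose one of its two alternating sets of edges by a fair coin.

On long trails, give each joint an independent uniform label in $[0,1]$, and let it favor one of its two edges by an independent fair coin. From an edge $e$, walk along the trail in each direction. Record a joint if it is the first joint met at its node in that direction. Stop when $\ell$ joints have been recorded in that direction or the trail ends. Let $W_e$ be the set of all recorded joints; then $|W_e|\ge\ell$. Take the joint of $W_e$ with the least label. Choose $e$ if it belongs to the alternating pattern that contains the favored edge of this joint and extends back along the walk to $e$.

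Let $e$ and $e'$ form a joint. Their four walks pass joints at no more than $4\ell$ nodes. If the trail is closed and odd, it can therefore be opened at a joint that none of these walks passes. It follows that the rule is unambiguous, and that exactly one of $e,e'$ is chosen whenever $W_e$ and $W_{e'}$ have the same least joint. In each direction, moving the starting edge across one joint adds at most one recorded joint and removes at most one. Hence $|W_e\triangle W_{e'}|\le4$, and the least joints differ with probability at most $4/\ell$.

Conditional on the marks, each edge is chosen with probability $1/2$, and different trails are independent. Now discard both edges of any joint whose two edges were chosen. At a marked node with $X>D/2$ chosen edges, discard a uniformly random set of $X-D/2$ of them. The remaining subgraph has maximum degree at most $D/2$. All decisions use information within distance $O(\ell)$.

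Fix an edge $e$. If its trail is long, then in one of the two directions along the original pairing, the first $\lceil\ell/2\rceil$ distinct nodes are unmarked. This has probability at most $2\exp(-p\ell/2)$. Since $e$ lies in at most two joints, it is discarded at a joint with probability at most $(16/\ell)\exp(-p\ell/2)$.

Finally, condition on the marks and consider a marked end of $e$. Each trail contains at most two edges at this node. The number $X$ of chosen edges there thus has mean at most $D/2$ and variance at most $D/2$. The probability that $e$ is discarded there is at most
\[
\frac2D\,\E\max\{X-D/2,\,0\}\le\frac2D\sqrt{D/2}\le\frac{2}{\sqrt D}.
\]
Each end is marked with probability $p$, so the two ends contribute at most $4p/\sqrt D$. Subtracting both losses from $1/2$ proves the lemma.
\qed

\subsection{Performance Analysis}

\begin{Theorem}\label{thm:bip}
There is an absolute constant $c_0$ such that, for every $0<\delta<1$, some randomized $O(1/\delta)$-round LOCAL algorithm has the following property. Given a network with no odd cycle of length at most $c_0/\delta$, and a demand vector $\tau$ with all loads at most $1$, it outputs a matching $M$ with $\Pr[e\in M]\ge(1-\delta)\tau(e)$ for every link $e$. Consequently, $\beta_d^{\rm bip}=1+\Theta(1/d)$ as $d\to\infty$.
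\end{Theorem}

\noindent\emph{Proof:}
Let $q=2^r$ be the least power of two that is at least $88/\delta$. Independently for each link $e$, round $(1-1/q)q^4\tau(e)$ to one of the two nearest integers, preserving its mean, and take that many parallel copies of $e$. Delete all copies at nodes whose degree exceeds $q^4$.

Conditional on the number of copies of $e$, the degree at either end has mean at most $q^4-q^3+1$ and variance at most $q^4$. By Chebyshev's inequality, it exceeds $q^4$ with probability at most $q^4/(q^3-1)^2\le1/q$. The expected number of remaining copies of $e$ is therefore at least $(1-3/q)q^4\tau(e)$.

For $i=4r,4r-1,\dots,1$, apply Lemma~\ref{lem:half} with
\[
D=2^i,\qquad p_i=2^{i/4}/q,\qquad \ell_i=\lceil4i/p_i\rceil.
\]
Since $\ell_i\le5iq2^{-i/4}$, one has $\sum_i\ell_i=O(q)$. This bounds the number of rounds, and it shows that the hypothesis on odd cycles holds at every stage if $c_0$ is large enough.

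At stage $i$, each remaining copy is kept with probability at least $(1-\delta_i)/2$, where
\[
\delta_i=8p_i2^{-i/2}+\frac{32}{\ell_i}\exp(-p_i\ell_i/2)\le8p_i\bigl(2^{-i/2}+\exp(-2i)\bigr)\le\frac{16\cdot2^{-i/4}}{q}.
\]
Thus $\sum_i\delta_i<85/q$. The final subgraph has maximum degree at most $1$ and so is a matching $M$. It contains at most one copy of $e$, whence
\[
\Pr[e\in M]\ge(1-3/q)\,q^4\tau(e)\cdot2^{-4r}(1-85/q)\ge(1-\delta)\tau(e).
\]
The assertion about $\beta_d^{\rm bip}$ follows from Lemma~\ref{lem:time} and Proposition~\ref{prop:lower}.
\qed

\section{Concluding Remarks}\label{sec:conclusion}

For single-hop demands under primary interference, a radius that depends only on the desired accuracy is enough both to admit the demands and to schedule them. A radius of $O(\delta^{-37})$ achieves a loss of at most $\delta$ on every network. A radius of order $1/\delta$ is necessary, and on bipartite networks it is sufficient. The constants in Theorem~\ref{thm:main} are large, and the theorem should be read as a statement about the information needed for scheduling, not as a practical protocol.

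Several questions remain. First, it is not known whether $\beta_d=1+\Theta(1/d)$ on general networks. The present argument needs many small steps to protect odd sets that are nearly, but not yet, critical. Second, one can ask for the same guarantee with short messages and efficient local computation. Third, the conflict graphs considered here are line graphs, and it would be of interest to extend the scheduler to all claw-free conflict graphs.

\begin{thebibliography}{99}

\bibitem{AG} K.~J. Ahn and S.~Guha. Near linear time approximation schemes for uncapacitated and capacitated $b$-matching problems in nonbipartite graphs. In \emph{Proc. SODA}, 2014.

\bibitem{BKO} A.~Balliu, F.~Kuhn, and D.~Olivetti. Improved distributed fractional coloring algorithms. In \emph{Proc. OPODIS}, 2021.

\bibitem{Bansal} N.~Bansal. Constructive algorithms for discrepancy minimization. In \emph{Proc. FOCS}, 2010.

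\bibitem{Broder} A.~Z. Broder. On the resemblance and containment of documents. In \emph{Proc. Compression and Complexity of Sequences}, 1997.

\bibitem{Dhawan} A.~Dhawan. Edge-coloring algorithms for bounded degree multigraphs. arXiv:2307.06579.

\bibitem{Edmonds} J.~Edmonds. Maximum matching and a polyhedron with $0,1$-vertices. \emph{J. Res. Nat. Bur. Standards}, 69B:125--130, 1965.

\bibitem{Fischer} M.~Fischer. Improved deterministic distributed matching via rounding. \emph{Distributed Computing}, 33, 2020.

\bibitem{GKPS} R.~Gandhi, S.~Khuller, S.~Parthasarathy, and A.~Srinivasan. Dependent rounding and its applications to approximation algorithms. \emph{J. ACM}, 53, 2006.

\bibitem{Ganesan} A.~Ganesan. Performance guarantees of distributed algorithms for QoS in wireless ad hoc networks. arXiv:1810.04109.

\bibitem{GLS} A.~Gupta, X.~Lin, and R.~Srikant. Low-complexity distributed scheduling algorithms for wireless networks. \emph{IEEE/ACM Trans. Networking}, 17, 2009.

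\bibitem{HS} B.~Hajek and G.~Sasaki. Link scheduling in polynomial time. \emph{IEEE Trans. Inform. Theory}, 34, 1988.

\bibitem{HKP} M.~Ha\'n\'ckowiak, M.~Karo\'nski, and A.~Panconesi. On the distributed complexity of computing maximal matchings. \emph{SIAM J. Discrete Math.}, 15, 2001.

\bibitem{Harris} D.~G. Harris. Distributed local approximation algorithms for maximum matching in graphs and hypergraphs. arXiv:1807.07645.

\bibitem{HHRS} H.~Hasemann, J.~Hirvonen, J.~Rybicki, and J.~Suomela. Deterministic local algorithms, unique identifiers, and fractional graph colouring. \emph{Theoret. Comput. Sci.}, 610, 2016.

\bibitem{KK} J.~Kahn and P.~M. Kayll. On the stochastic independence properties of hard-core distributions. \emph{Combinatorica}, 17, 1997.

\bibitem{KPSW} S.~Khoury, M.~Purohit, A.~Schild, and J.~Wang. On the randomized locality of matching problems in regular graphs. In \emph{Proc. DISC}, 2025.

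\bibitem{Kuhn} F.~Kuhn. Local multicoloring algorithms: computing a nearly-optimal TDMA schedule in constant time. In \emph{Proc. STACS}, 2009.

\bibitem{KMW} F.~Kuhn, T.~Moscibroda, and R.~Wattenhofer. Local computation: lower and upper bounds. \emph{J. ACM}, 63, 2016.

\bibitem{LR} X.~Lin and S.~B. Rasool. Constant-time distributed scheduling policies for ad hoc wireless networks. \emph{IEEE Trans. Automat. Control}, 54, 2009.

\bibitem{LM} S.~Lovett and R.~Meka. Constructive discrepancy minimization by walking on the edges. \emph{SIAM J. Comput.}, 44, 2015.

\bibitem{MNS} Y.~Maus, A.~Nolin, and F.~Schager. Fast deterministic distributed degree splitting. arXiv:2604.00724.

\bibitem{SBS} S.~Sanghavi, L.~Bui, and R.~Srikant. Distributed link scheduling with constant overhead. arXiv:cs/0611064.

\end{thebibliography}

\end{document}
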